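\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox,hyperref}

\newcommand{\J}{\mathbf{J}}
\newcommand{\Jac}[1]{\J_f(#1)}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Ball}{\mathcal{B}^p_\epsilon(\x)}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
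\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Adversarial Training is Close to Operator Norm Regularization\\ Across Activation Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the correspondence between adversarial training and data-dependent operator norm regularization to attacks that change the activation pattern of a ReLU network. Roth, Kilcher and Hofmann proved the correspondence for perturbation balls inside a single linear region and left the general case open. We prove that, for arbitrary weights and all $\ell_p$ and $\ell_q$ norms, the two penalties differ on average by at most $\frac{\pi}{2}\kappa\Gamma r^2$. Here $r$ is the Euclidean radius of the ball, $\Gamma$ is the path norm, and $\kappa$ depends only on the data distribution and $r$. For data augmented with Gaussian noise of standard deviation $\tau$, one has $\kappa<1/\tau$. The largest change of the Jacobian over the ball is on average at most $2\pi\kappa\Gamma r$, which controls the attack iterates at every step size. Neither bound has any further dependence on depth, width or input dimension. For Gaussian data and small radii, both are optimal up to a factor $2\pi$, and both fail if the path norm is replaced by the product of the spectral norms of the layers.
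\end{abstract}

\section{Introduction}

The prediction of a deep network can often be overturned by a tiny, well-chosen change of its input \cite{szegedy,goodfellow}. The standard remedy is adversarial training, in which such changes are computed by projected gradient ascent and included in the training loss \cite{madry}.

Roth, Kilcher and Hofmann \cite{roth} identified the regularizer behind this procedure. Their main theorem concerns an $\ell_p$-constrained attack on the $\ell_q$ distance between clean and perturbed logits, with $p,q\in\{1,2,\infty\}$ and infinite step size. If no neuron changes state anywhere in the perturbation ball, then the attack is the power method for the $(p,q)$-operator norm of the Jacobian, and the adversarial penalty is a multiple of that norm.

The hypothesis becomes more restrictive as networks grow. At initialization, the typical distance to the nearest activation boundary scales like the inverse of the number of neurons \cite{hanin}. The experiments in \cite{roth} nevertheless show an approximate correspondence far beyond that distance. Proving it is posed there as an open problem, and the obstacle named is to bound the variation of the Jacobian caused by boundary crossings.

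In this work, we give such a bound. Our contributions are the following:
\begin{itemize}[leftmargin=8mm]
\item We prove a quantitative correspondence for every ReLU network, every radius, every step size and all $p,q\in[1,\infty]$. Its error terms vanish under the hypothesis of \cite{roth}. Their averages are bounded through the path norm, however many boundaries are crossed (Theorem~\ref{thm:main}).
\item For $p=q=2$, we show that $K$ attack steps reach nearly the same value as $K$ power method steps, with no assumption of a spectral gap (Theorem~\ref{thm:power}). We also give a version for a finite training sample that holds for all networks of a given depth at once (Theorem~\ref{thm:sample}).
\item We show that the bounds of Theorem~\ref{thm:main} are optimal up to an absolute constant for each pair $(p,q)$, and that layer-wise spectral norms cannot replace the path norm (Theorem~\ref{thm:lower}).
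\end{itemize}

\section{Related Work}

For several linear models, robust optimization is exactly a form of regularization \cite{xu,bertsimas}. For nonlinear models, a Taylor expansion relates adversarial training to gradient penalties \cite{lyu,finlay}. The remainder is then controlled by a regularity assumption, or is penalized during training \cite{qin}. Expansions of this kind are well developed in Wasserstein robust optimization \cite{bartl,gao}. Gao et al.\ \cite{gao} allow piecewise smooth losses, under a bound on the probability of lying near a point of non-differentiability. Our bounds remain informative when that probability is close to one.

A second line of work takes variational limits as the radius tends to zero \cite{bungert}. Lunk et al.\ \cite{lunk} prove that minimizers of an adversarial objective with weight decay converge along subsequences to minimizers of a gradient-regularized problem. They treat scalar networks with one hidden layer. For deep networks with random weights, approximate linearity on a ball is proved in \cite{bartlett}. Our estimates are non-asymptotic and cover deep, vector-valued networks with arbitrary weights.

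Our proof draws on two earlier ideas. The first is that a ReLU network is a difference of convex functions \cite{zhang}. Siahkamari et al.\ \cite{siahkamari} bound the Lipschitz constants of the two parts by a path norm. Lemma~\ref{lem:potential} is an explicit vector-valued form of their result; it constructs a control function in the sense of \cite{vesely}. The second is that a convex Lipschitz function is nearly affine around most points, because its Laplacian can be integrated by parts. Lee et al.\ \cite{lee} and Carlier et al.\ \cite{carlier} use this with constants that grow with the dimension. We avoid that growth by comparing the worst perturbation with Gaussian noise, and by integrating by parts along each first-layer weight vector separately.

\section{Background}

\textbf{Notation.} A ReLU network $f:\R^n\to\R^d$ with $L\ge2$ layers is given by
\[
\z^1=\W^1\x+\vb^1,\qquad \h^l=\max(\z^l,0),\qquad \z^{l+1}=\W^{l+1}\h^l+\vb^{l+1},\qquad f=\z^L .
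\]
Its activation pattern $\phi_\x$ consists of the bits $\phi^l_j(\x)=\mathbf 1(z^l_j(\x)\ge0)$ for $l<L$. At every input, including those on a boundary, we use the Jacobian
\[
\Jac{\x}=\W^L\diag(\phi^{L-1}(\x))\,\W^{L-1}\cdots\diag(\phi^1(\x))\,\W^1 .
\]
The inputs with pattern $\phi_\x$ form a convex cell $X(\phi_\x)$, on which $f$ is affine with linear part $\Jac{\x}$. We write $\|\A\|_{p,q}=\max_{\|\vv\|_p\le1}\|\A\vv\|_q$, and $p^*$ for the H\"older conjugate of $p$. The closed $\ell_p$ ball $\Ball$ of radius $\epsilon$ around $\x$ has Euclidean radius
\[
r=\epsilon\, n^{\max(0,\,1/2-1/p)} .
\]
Throughout, $\g$ is a standard Gaussian vector in $\R^n$, independent of the data.

\medskip\noindent
\textbf{The two training methods.} Let $P$ be the distribution of the inputs and $\ell$ a classification loss. As in \cite{roth}, we compare
\begin{align*}
\mathcal L_{\rm AT}(f)&=\E\big[\ell(y,f(\x))+\lambda R_\epsilon(\x)\big],
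\qquad R_\epsilon(\x)=\max_{\x^*\in\Ball}\|f(\x^*)-f(\x)\|_q,\\
\mathcal L_{\rm ONR}(f)&=\E\big[\ell(y,f(\x))+\lambda\epsilon\,\|\Jac{\x}\|_{p,q}\big].
\end{align*}
Let $S_p(\z)=\sign(\z)\odot|\z|^{p^*-1}/\|\z\|_{p^*}^{p^*-1}$, read as a limit for $p\in\{1,\infty\}$, and let $S_p(0)=0$. This vector maximizes $\vv^\top\z$ over the unit $\ell_p$ ball, and it is unchanged by positive scaling of $\z$. With $\Pi$ denoting Euclidean projection, the attack with step size $\alpha$ starts at some $\x_0\in\Ball$ and sets
\begin{equation}\label{eq:attack}
\x_k=\Pi_{\Ball}(\x_{k-1}+\alpha\,\mathbf s_k),\qquad
\mathbf s_k=S_p\Big(\Jac{\x_{k-1}}^\top S_{q^*}\big(f(\x_{k-1})-f(\x)\big)\Big).
\end{equation}
For $\alpha=\infty$ we define $\x_k=\x+\epsilon\,\mathbf s_k$. For $p\in\{1,2,\infty\}$, this is the infinite-step update of \cite{roth}.

For a forward matrix $\A$ and a backward matrix $\B$, put
\[
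T_\infty(\vv;\A,\B)=S_p\big(\B^\top S_{q^*}(\A\vv)\big),\qquad
T_\beta(\vv;\A,\B)=\Pi_{\{\|\cdot\|_p\le1\}}\big(\vv+\beta\,T_\infty(\vv;\A,\B)\big).
\]
We call $\vv\mapsto T_\beta(\vv;\J,\J)$ the \emph{operator norm iteration} for $\J$. It is normalized projected gradient ascent on $\|\J\vv\|_q$ when $\beta<\infty$, and the power method for $\|\J\|_{p,q}$ when $\beta=\infty$ \cite{boyd}.

\medskip\noindent
\textbf{Path norm.} Let $\w_j^\top$ be the rows of $\W^1$. The outgoing weights $c^l_j$ of the neurons and the path norm $\Gamma$ (cf.\ \cite{neyshabur}) are
\begin{equation}\label{eq:path}
c^{L-1}_j=\|\W^L\ve_j\|_q,\qquad c^l_j=\sum_i c^{l+1}_i\,|W^{l+1}_{ij}|\quad(l<L-1),\qquad \Gamma=\sum_j c^1_j\,\|\w_j\|_2 .
\end{equation}
Biases do not enter $\Gamma$. For $q\ge2$, the Cauchy--Schwarz inequality gives $\Gamma\le\prod_l\|\W^l\|_F$, so weight decay controls it.

\section{The Correspondence Survives Changes of Activation Pattern}

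\subsection{Roughness of the Data}

The two penalties can disagree completely at a single input. Just outside the active half-space of a lone neuron, the Jacobian is zero, although the adversary can switch the neuron on. A general bound must therefore reflect how strongly the data can concentrate near boundaries.

For $\x\sim P$, let $\rho_t$ be the density of $\x+\sqrt t\,\g$. We define the \emph{roughness of $P$ at scale $r$} by
\begin{equation}\label{eq:kappa}
\kappa_P(r)=\frac1{r^2}\int_0^{r^2}\nu(t)\,dt,\qquad \nu(t)=\max_{\|\w\|_2=1}\int_{\R^n}|\w^\top\nabla\rho_t| .
\end{equation}
It involves only one directional derivative at a time, so it need not grow with $n$. By Lemma~\ref{lem:kappa} in the Appendix, $\kappa_P$ is finite and non-increasing, and:
\begin{enumerate}[label=(\alph*),leftmargin=8mm]
\item If $P$ is any distribution, such as a training set, convolved with $\mathcal N(0,\tau^2\I)$, then $\kappa_P(r)\le\sqrt{2/\pi}/\tau$.
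\item If $P$ has a density $\rho\in W^{1,1}(\R^n)$, then $\kappa_P(r)\le\max_{\|\w\|_2=1}\int|\w^\top\nabla\rho|$.
\item If $P$ has any density, then $r\kappa_P(r)\to0$ as $r\to0$.
\end{enumerate}

\subsection{Objectives and Attack Iterates}

We measure the effect of boundary crossings by the worst linearization error and the worst change of the Jacobian in the ball:
\begin{align*}
\lin(\x)&=\max_{\x^*\in\Ball}\|f(\x^*)-f(\x)-\Jac{\x}(\x^*-\x)\|_q,\\
\osc(\x)&=\max_{\x^*\in\Ball}\|\Jac{\x^*}-\Jac{\x}\|_{2,q}.
\end{align*}
Our main result follows. Its proof is in Sec.~\ref{sec:proof} of the Appendix.

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
Let $f$ be a ReLU network with arbitrary depth, widths and parameters. Let $p,q\in[1,\infty]$ and $\epsilon>0$.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item For every $\x$, $\ \big|R_\epsilon(\x)-\epsilon\|\Jac{\x}\|_{p,q}\big|\le\lin(\x)$.
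\item For every $\x$, every $\alpha\in(0,\infty]$ and every $k\ge1$, the attack directions $\vv_k=(\x_k-\x)/\epsilon$ satisfy
\[
\vv_k=T_{\alpha/\epsilon}(\vv_{k-1};\A_k,\B_k)
\]
with matrices $\A_k,\B_k$ within distance $\osc(\x)$ of $\Jac{\x}$ in the norm $\|\cdot\|_{2,q}$.
\item For every distribution $P$ on $\R^n$,
\[
\E_{\x\sim P}\lin(\x)\le\frac\pi2\,\kappa_P(r)\,\Gamma r^2,
\qquad
\E_{\x\sim P}\osc(\x)\le2\pi\,\kappa_P(r)\,\Gamma r .
\]
\end{enumerate}
\end{theorem}
\end{tcolorbox}

If $\Ball\subset X(\phi_\x)$, then $\lin(\x)=\osc(\x)=0$, and (i) and (ii) give back the theorem of \cite{roth}. These two parts are elementary. The substance is (iii), where the maximum over the ball is taken \emph{inside} the expectation.

As an illustration, let $P=\mathcal N(0,\I)$, $p=2$ and $f(\x)=\frac1m\sum_{j=1}^m\max(x_1-b_j,0)$, with $b_j$ the $j/(m+1)$ quantile of a standard Gaussian. For fixed $\epsilon$, the probability that $\Ball\subset X(\phi_\x)$ tends to zero as $m\to\infty$. Yet $\Gamma=1$, so the bounds in (iii) are the same for all $m$.

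\medskip\noindent
\textbf{Minimizers.} On any family of networks with $\Gamma\le\Gamma_0$, of mixed architectures if desired, Theorem~\ref{thm:main} gives
\[
|\mathcal L_{\rm AT}(f)-\mathcal L_{\rm ONR}(f)|\le\frac\pi2\,\lambda\,\kappa_P(r)\,\Gamma_0\,r^2
\]
whenever the clean risk is finite. A minimizer of either objective over the family is thus optimal for the other up to twice this amount. Now fix the regularization strength $\lambda\epsilon$ and let $\epsilon\to0$. The error tends to zero, uniformly over the family, for every $P$ with a density. In cases (a) and (b) it is $O(\epsilon)$.

\medskip\noindent
\textbf{Other adversarial losses.} Suppose the adversarial loss is $\Lambda$-Lipschitz in the logits for the $\ell_q$ norm. Replacing $f$ by its linearization at $\x$ then changes the maximal loss over $\Ball$ by at most $\Lambda\lin(\x)$, so (iii) applies again. The softmax cross-entropy has this property with $\Lambda=2$.

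\medskip\noindent
\textbf{Idea of the proof.} We add up the negative parts of all pre-activations, each with its outgoing weight:
\begin{equation}\label{eq:potential}
\Psi(\x)=\sum_{l=1}^{L-1}\sum_j c^l_j\max(-z^l_j(\x),0)=\sum_{l=1}^{L-1}\sum_j c^l_j\big(h^l_j(\x)-z^l_j(\x)\big).
\end{equation}
This \emph{potential} is convex, although its summands need not be. Its linearization error dominates that of $f$, and it is $\Gamma$-Lipschitz at every depth. By convexity, the effect of the worst perturbation of length $r$ is dominated by that of Gaussian noise of order $r$ in each coordinate. The heat equation then bounds the average effect of this noise.

\subsection{Attacks with Finitely Many Steps}

Part (ii) describes each attack step as an exact step for slightly perturbed matrices. In the Euclidean case we can also compare the outcomes of the two complete algorithms. The proof is in Sec.~\ref{sec:power}.

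\begin{theorem}\label{thm:power}
Let $p=q=2$, $\alpha=\infty$, $K\ge1$ and $\eta\in(0,1)$. Draw $\x\sim P$, and draw $\x_0$ uniformly from $\mathcal B^2_\epsilon(\x)$. Let $\x_K$ be the result of $K$ attack steps. Let $\bar\vv_K$ be the result of $K$ power method steps for $\Jac{\x}$, started at $(\x_0-\x)/\epsilon$. With probability at least $1-\eta$,
\[
\Big|\,\|f(\x_K)-f(\x)\|_2-\epsilon\|\Jac{\x}\bar\vv_K\|_2\Big|\le\frac{64\pi K\sqrt d}{\eta^2}\,\kappa_P(\epsilon)\,\Gamma\epsilon^2 .
\]
\end{theorem}

Here $d$ is the number of logits. Neither the input dimension nor the gap between the leading singular values appears.

\subsection{Finite Training Samples}

By (a), Theorem~\ref{thm:main} gives a useful bound on any training set with Gaussian augmentation. Without augmentation, a trained network might place its boundaries next to the sample points. The next theorem limits this effect. The proof is in Sec.~\ref{sec:sample}.

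\begin{theorem}\label{thm:sample}
Let $P$ be supported in $\{\|\x\|_2\le\varrho\}$, and let $\hat P$ be the empirical distribution of $N$ independent draws from $P$. Fix $L\ge2$ and $\eta\in(0,1)$, and put
\[
\Delta_N=C\varrho\sqrt{\frac{L^3\log(2N)+\log(1/\eta)}{N}},
\]
where $C$ is an absolute constant. With probability at least $1-\eta$, simultaneously for all $L$-layer networks of any width, all $p,q,\epsilon$ and all $s\ge r$,
\[
\frac1r\,\E_{\hat P}\lin(\x)\le\E_{\hat P}\osc(\x)\le\Gamma\Big(2\pi s\,\kappa_P(s)+\frac{\Delta_N}{s}\Big).
\]
\end{theorem}

If $\kappa_P\le\kappa$ at all scales, the choice $s=\max(r,\sqrt{\Delta_N/\kappa})$ gives the bound $\Gamma(2\pi\kappa r+8\sqrt{\kappa\Delta_N})$. A sampling term is unavoidable. Any $N\le n$ points lie on a hyperplane, and a single neuron with that boundary has $\osc=\Gamma$ at all of them, for every $\epsilon$.

\subsection{Optimality}

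Our last result shows how little room Theorem~\ref{thm:main} leaves. The proof is in Sec.~\ref{sec:lower}.

\begin{theorem}\label{thm:lower}
Let $P=\mathcal N(0,\tau^2\I_n)$, $p,q\in[1,\infty]$ and $\epsilon>0$.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item For all $n,d\ge1$ and $L\ge2$, there is a network with $\Gamma=1$ such that
\[
\E\big[R_\epsilon(\x)-\epsilon\|\Jac{\x}\|_{p,q}\big]\ge\tfrac14\,e^{-r^2/(2\tau^2)}\kappa_P(r)\,r^2,\qquad
\E\osc(\x)\ge e^{-r^2/(2\tau^2)}\kappa_P(r)\,r .
\]
\item There are three-layer networks $f_n:\R^n\to\R$, all of whose weight matrices have spectral norm one, such that
\[
P\big(\J_{f_n}(\x)=0\ \text{ and }\ R_\epsilon(\x)\ge\epsilon/4\big)\to1\qquad(n\to\infty).
\]
\end{enumerate}
\end{theorem}

By (i), neither constant in Theorem~\ref{thm:main}(iii) can be lowered by more than a factor $2\pi$, for any $n,p,q$. In particular, the factor $\sqrt n$ in $r$ is necessary for $\ell_\infty$ attacks.

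In (ii), take $p=2$ and let $\epsilon/\tau$ be as small as desired. The networks are $1$-Lipschitz, so both penalties are at most $\epsilon$, yet at most inputs they differ by at least $\epsilon/4$. Control of the layer-wise spectral norms, as in \cite{yoshida}, therefore gives no dimension-free correspondence.

\section{Conclusion}

We showed that adversarial training stays close to data-dependent operator norm regularization when the attack crosses activation boundaries. The error is governed by the path norm, the radius and the roughness of the data, and its worst-case order is now determined.

These results have limits. They are worst-case over the weights, and the path norm of a trained network can be far larger than its Jacobian, so the bounds need not be numerically small in practice. For general $p$ and $q$ we compare individual steps and not whole trajectories. Finally, we do not compare backpropagated parameter gradients, which can differ at first order. For $f(x)=\max(x-b,0)$, the derivative of $\epsilon|\J_f(x)|$ in $b$ vanishes almost everywhere, while that of $R_\epsilon(x)$ equals $-1$ on an interval of length $\epsilon$.

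\section*{Broader Impact}

This work is theoretical and introduces no new attack. It may help practitioners judge when a Jacobian penalty can stand in for adversarial training. Its bounds hold on average and should not be read as robustness certificates for individual inputs.

\section{Appendix}

\textbf{Section~\ref{sec:kappa}} verifies the properties of $\kappa_P$. \textbf{Sections~\ref{sec:potential}--\ref{sec:average}} contain the three lemmas behind the main theorem, which is proved in \textbf{Section~\ref{sec:proof}}. \textbf{Sections~\ref{sec:power}--\ref{sec:lower}} prove the other theorems. We write $G_t$ for the density of $\mathcal N(0,t\I)$, and $\partial_\w=\w^\top\nabla$.

\subsection{Properties of the Roughness}\label{sec:kappa}

\begin{lemma}[Roughness]\label{lem:kappa}
The function $\kappa_P$ is finite and non-increasing, and statements (a)--(c) hold.
\end{lemma}

\begin{proof}
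Let $\|\w\|_2=1$. Then $\|\partial_\w G_t\|_{L^1}=\E|\w^\top\g|/\sqrt t=\sqrt{2/(\pi t)}$. Convolution with a probability measure does not increase the $L^1$ norm. Hence $\nu(t)\le\sqrt{2/(\pi t)}$, which is integrable at zero. The identity $\partial_\w\rho_{t+s}=(\partial_\w\rho_t)*G_s$ shows that $\nu$ is non-increasing, and so is its running average $\kappa_P$.

In case (a), $\rho_t$ is a mixture of translates of $G_{\tau^2+t}$, so $\nu(t)\le\sqrt{2/\pi}/\tau$. In case (b), use $\partial_\w\rho_t=(\partial_\w\rho)*G_t$. In case (c), let $\tilde\rho$ be smooth and compactly supported. Splitting $\rho=(\rho-\tilde\rho)+\tilde\rho$ gives
\[
\nu(t)\le\sqrt{2/(\pi t)}\,\|\rho-\tilde\rho\|_{L^1}+\int\|\nabla\tilde\rho\|_2 .
\]
Thus $\limsup_{r\to0}r\kappa_P(r)\le2\sqrt{2/\pi}\,\|\rho-\tilde\rho\|_{L^1}$, which can be made arbitrarily small.
\end{proof}

\subsection{Potential Lemma}\label{sec:potential}

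We define gradients at every point by the chain rule: $\nabla z^1_j=\w_j$ and $\nabla h^l_j=\phi^l_j\nabla z^l_j$, extended linearly to the $z^{l+1}_i$ and to the second expression in Eq.~\ref{eq:potential}. For $f$ this yields $\J_f$. For any of these functions $u$, put
\[
D_u(\x,\x')=u(\x')-u(\x)-\nabla u(\x)^\top(\x'-\x).
\]
In particular, $D_f(\x,\x')=f(\x')-f(\x)-\Jac{\x}(\x'-\x)$.

\begin{lemma}[Potential]\label{lem:potential}
For all $\x,\x'\in\R^n$,
\begin{equation}\label{eq:control}
\|D_f(\x,\x')\|_q\le D_\Psi(\x,\x').
\end{equation}
Moreover, $\nabla\Psi(\x)=\sum_j\gamma_j(\x)\w_j$ for measurable functions with $|\gamma_j|\le c^1_j$. The function $\Psi$ is convex and $\Gamma$-Lipschitz, and $\nabla\Psi$ is its ordinary gradient almost everywhere.
\end{lemma}

\begin{proof}
Fix $\x,\x'$ and omit them from $D$. Consider one neuron, with pre-activation $z$, output $h$ and bit $\phi=\phi(\x)$. Since $\phi$ is a subgradient of the ReLU at $z(\x)$,
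\[
\zeta:=h(\x')-h(\x)-\phi\,\big(z(\x')-z(\x)\big)\ge0 .
\]
By definition, $D_h=\phi D_z+\zeta$. Hence $\zeta=(D_h-D_z)+(1-\phi)D_z$, and
\begin{equation}\label{eq:neuron}
|D_h|\le\phi|D_z|+\zeta\le|D_z|+(D_h-D_z).
\end{equation}
Put $a_0=0$ and $a_l=\sum_jc^l_j|D_{h^l_j}|$ for $1\le l<L$. We have $\sum_jc^l_j|D_{z^l_j}|\le a_{l-1}$. For $l=1$ this holds because $\z^1$ is affine. For $l>1$ it follows from $D_{z^l_j}=\sum_iW^l_{ji}D_{h^{l-1}_i}$ and Eq.~\ref{eq:path}. Summing Eq.~\ref{eq:neuron} with weights $c^l_j$ therefore gives
\[
a_l\le a_{l-1}+\sum_jc^l_j\big(D_{h^l_j}-D_{z^l_j}\big).
\]
Adding these inequalities over $l$ yields $a_{L-1}\le D_\Psi$. The triangle inequality gives $\|D_f\|_q\le a_{L-1}$, which proves Eq.~\ref{eq:control}.

Next, set $\gamma^L_i=0$ and, going down from $l=L-1$,
\[
\gamma^l_j=-(1-\phi^l_j)\,c^l_j+\phi^l_j\sum_i\gamma^{l+1}_iW^{l+1}_{ij}.
\]
By downward induction, the layers $l,\dots,L-1$ contribute $\sum_j\gamma^l_j\nabla z^l_j$ to $\nabla\Psi$. The same induction gives $|\gamma^l_j|\le(1-\phi^l_j)c^l_j+\phi^l_jc^l_j=c^l_j$. Take $\gamma_j=\gamma^1_j$.

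By Eq.~\ref{eq:control}, $D_\Psi\ge0$. Thus $\nabla\Psi(\x)$ is a subgradient of $\Psi$ at every $\x$, and $\Psi$ is convex. These subgradients have norm at most $\Gamma$, so $\Psi$ is $\Gamma$-Lipschitz. They agree with the gradient wherever $\Psi$ is differentiable, which is almost everywhere.
\end{proof}

\subsection{From Worst-case Perturbations to Gaussian Noise}\label{sec:gauss}

Define
\[
F_\x(\va)=D_\Psi(\x,\x+\va),\qquad
\psi_t(\x)=\E_\g F_\x(\sqrt t\,\g)=\E_\g\Psi(\x+\sqrt t\,\g)-\Psi(\x).
\]
The function $F_\x$ is convex, Lipschitz and non-negative, and $F_\x(0)=0$.

\begin{lemma}[Gaussian Domination]\label{lem:gauss}
For every $\x$ and every $s\ge r$,
\[
\lin(\x)\le2\,\psi_{\pi r^2/2}(\x),\qquad \osc(\x)\le\frac4s\,\psi_{\pi s^2}(\x).
\]
\end{lemma}

\begin{proof}
We start with the classical comparison of random signs and Gaussians (cf.\ \cite[Ch.~4]{ledoux}). Let $\va,\vb\in\R^n$ and $t\ge\frac\pi2(\|\va\|_2^2+\|\vb\|_2^2)$. For independent standard Gaussian scalars $g_1,g_2$, the vector $\y=\sqrt{\pi/2}\,(g_1\va+g_2\vb)$ has covariance at most $t\I$. Hence there is an independent centered Gaussian vector $\y'$ with $\y+\y'\sim\mathcal N(0,t\I)$. Given the signs $\xi_i=\sign(g_i)$, the conditional mean of $\y+\y'$ is $\xi_1\va+\xi_2\vb$. Jensen's inequality gives
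\begin{equation}\label{eq:signs}
\frac14\sum_{\xi_1,\xi_2=\pm1}F_\x(\xi_1\va+\xi_2\vb)\le\psi_t(\x).
\end{equation}

Let $\x^*=\x+\va\in\Ball$, so that $\|\va\|_2\le r$. Eq.~\ref{eq:control}, the bound $F_\x\ge0$, and Eq.~\ref{eq:signs} with $\vb=0$ give
\[
\|D_f(\x,\x^*)\|_q\le F_\x(\va)\le2\psi_{\pi r^2/2}(\x).
\]
This is the first claim.

Now let $\|\vb\|_2=s$. Expanding the definitions shows that
\[
2\big(\Jac{\x^*}-\Jac{\x}\big)\vb=D_f(\x,\x^*+\vb)-D_f(\x,\x^*-\vb)-D_f(\x^*,\x^*+\vb)+D_f(\x^*,\x^*-\vb).
\]
Apply Eq.~\ref{eq:control} to each term. The first two contribute at most $F_\x(\va+\vb)+F_\x(\va-\vb)$ to the $\ell_q$ norm. The last two contribute at most
\[
\Psi(\x^*+\vb)+\Psi(\x^*-\vb)-2\Psi(\x^*)=F_\x(\va+\vb)+F_\x(\va-\vb)-2F_\x(\va).
\]
Using $F_\x\ge0$ and Eq.~\ref{eq:signs} with $t=\pi s^2$, we obtain
\[
\big\|\big(\Jac{\x^*}-\Jac{\x}\big)\vb\big\|_q\le F_\x(\va+\vb)+F_\x(\va-\vb)\le4\psi_{\pi s^2}(\x).
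\]
Maximizing over $\vb$ and $\x^*$ proves the second claim.
\end{proof}

\subsection{Averaging over the Data}\label{sec:average}

\begin{lemma}[Averaging]\label{lem:average}
For every distribution $P$ and every $t>0$, $\ \E_{\x\sim P}\,\psi_t(\x)\le\frac12\,\Gamma\,t\,\kappa_P(\sqrt t)$.
\end{lemma}

\begin{proof}
Since $\Psi$ is convex and Lipschitz, $\Psi_u=\Psi*G_u$ is smooth and convex for $u>0$. It solves $\partial_u\Psi_u=\frac12\Delta\Psi_u$ and tends to $\Psi$ as $u\to0$. Therefore
\[
\psi_t(\x)=\frac12\int_0^t\Delta\Psi_u(\x)\,du,
\]
and the integrand is non-negative. By Lemma~\ref{lem:potential}, $\nabla\Psi_u=\sum_j(\gamma_j*G_u)\,\w_j$, so that $\Delta\Psi_u=\sum_j\gamma_j*\partial_{\w_j}G_u$. Each $\gamma_j$ is bounded, and each $\partial_{\w_j}G_u$ is odd and integrable. Fubini's theorem gives
\[
\E_{\x\sim P}\,\Delta\Psi_u(\x)=-\sum_j\int\gamma_j\,\partial_{\w_j}\rho_u\le\sum_jc^1_j\|\w_j\|_2\,\nu(u)=\Gamma\nu(u).
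\]
Integrate over $u\in(0,t)$ and use Eq.~\ref{eq:kappa}.
\end{proof}

\subsection{Proof of Main Theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) For each $\x^*\in\Ball$, the numbers $\|f(\x^*)-f(\x)\|_q$ and $\|\Jac{\x}(\x^*-\x)\|_q$ differ by at most $\lin(\x)$. So do their maxima over the ball, which are $R_\epsilon(\x)$ and $\epsilon\|\Jac{\x}\|_{p,q}$.

(ii) The finitely many convex cells cut a segment into finitely many intervals and points. The function $f$ is continuous and is affine on each piece. Hence
\begin{equation}\label{eq:secant}
f(\x+\va)-f(\x)=\int_0^1\Jac{\x+t\va}\,\va\,dt .
\end{equation}
Set
\[
\A_k=\int_0^1\Jac{\x+t\epsilon\vv_{k-1}}\,dt,\qquad \B_k=\Jac{\x_{k-1}}.
\]
Both are averages of Jacobians at points of $\Ball$, so both are within $\osc(\x)$ of $\Jac{\x}$. By Eq.~\ref{eq:secant}, $f(\x_{k-1})-f(\x)=\epsilon\A_k\vv_{k-1}$. As $S_{q^*}$ is scale invariant, the direction in Eq.~\ref{eq:attack} is $\mathbf s_k=T_\infty(\vv_{k-1};\A_k,\B_k)$. This settles $\alpha=\infty$. For finite $\alpha$, use in addition that $\Pi_{\Ball}(\x+\epsilon\vv)=\x+\epsilon\,\Pi_{\{\|\cdot\|_p\le1\}}(\vv)$.

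(iii) Combine Lemma~\ref{lem:gauss}, taking $s=r$, with Lemma~\ref{lem:average}:
\[
\E\lin\le\frac\pi2\,\Gamma r^2\,\kappa_P\big(\sqrt{\pi/2}\,r\big),\qquad
\E\osc\le2\pi\,\Gamma r\,\kappa_P\big(\sqrt\pi\,r\big).
\]
The claim follows because $\kappa_P$ is non-increasing.
\end{proof}

\subsection{Comparison with the Power Method}\label{sec:power}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Write $\J=\Jac{\x}$, $\sigma=\|\J\|_{2,2}$, $\omega=\osc(\x)$, $\kappa=\kappa_P(\epsilon)$ and $m=2K-1$. The quantity to be bounded is at most
\begin{equation}\label{eq:split}
\lin(\x)+\epsilon\sigma\|\vv_K-\bar\vv_K\|_2 .
\end{equation}
We have $\vv_0=a\vu$, where $a\in(0,1]$ and $\vu$ is uniform on the unit sphere and independent of $\x$. Let $\vv^*$ be a leading unit right singular vector of $\J$, and put $\vartheta=|\vu^\top\vv^*|$, which is almost surely positive. We claim that
\begin{equation}\label{eq:forward}
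\sigma\|\vv_K-\bar\vv_K\|_2\le\frac1\vartheta\Big(4m\omega\,\frac{\|\J\vu\|_2}{\sigma}+\frac{6F_\x(\epsilon\vu)}{\epsilon}\Big).
\end{equation}
If $\sigma=0$, we read $\|\J\vu\|_2/\sigma$ as zero, and there is nothing to prove. If $0<\sigma<m\omega$, the left side is at most $2\sigma$, and the claim follows from $\|\J\vu\|_2\ge\sigma\vartheta$.

Suppose then that $\sigma>0$ and $m\omega\le\sigma$. With the matrices from Sec.~\ref{sec:proof}, consider the products of $m$ factors
\[
\M=\J^\top(\J\J^\top)^{K-1},\qquad \tilde\M=(\B_K^\top\A_K)\cdots(\B_2^\top\A_2)\,\B_1^\top .
\]
Then $\bar\vv_K=S_2(\M\J\vu)$ and $\vv_K=S_2(\tilde\M\A_1\vu)$. Each factor of $\tilde\M$ is within $\omega$ of the corresponding factor of $\M$. Hence
\[
\|\tilde\M-\M\|_{2,2}\le(\sigma+\omega)^m-\sigma^m\le2m\omega\sigma^{m-1},\qquad \|\tilde\M\|_{2,2}\le3\sigma^m .
\]
Eq.~\ref{eq:control} and the convexity of $F_\x$ give
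\[
\|\A_1\vu-\J\vu\|_2=\frac{\|D_f(\x,\x+\epsilon a\vu)\|_2}{\epsilon a}\le\frac{F_\x(\epsilon a\vu)}{\epsilon a}\le\frac{F_\x(\epsilon\vu)}{\epsilon}.
\]
Consequently,
\[
\|\tilde\M\A_1\vu-\M\J\vu\|_2\le2m\omega\sigma^{m-1}\|\J\vu\|_2+3\sigma^mF_\x(\epsilon\vu)/\epsilon .
\]
We also have $\|\M\J\vu\|_2\ge\sigma^{m+1}\vartheta$. Eq.~\ref{eq:forward} now follows from the inequality $\|S_2(\va)-S_2(\vb)\|_2\le2\|\va-\vb\|_2/\|\vb\|_2$, which holds for all $\va$ and all $\vb\ne0$.

Next we average over $\vu$. Since $\J$ has rank at most $d$, we have $\sqrt n\,\E_\vu\|\J\vu\|_2\le\|\J\|_F\le\sigma\sqrt d$. For the other term, write $\g=\|\g\|_2\,\vu$ with independent factors, and note that $\E\|\g\|_2\ge\E\|\g\|_1/\sqrt n=\sqrt{2n/\pi}$. Apply Jensen's inequality in the radial variable, and then $F_\x(c\,\va)\ge cF_\x(\va)$ for $c\ge1$:
\[
\psi_{\pi\epsilon^2/2}(\x)\ge\E_\vu F_\x\big(\sqrt{\pi/2}\;\E\|\g\|_2\;\epsilon\vu\big)\ge\sqrt n\,\E_\vu F_\x(\epsilon\vu).
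\]
Define
\[
Y=\lin(\x)+\frac{2\sqrt n}{\eta}\Big(4m\epsilon\omega\frac{\|\J\vu\|_2}{\sigma}+6F_\x(\epsilon\vu)\Big).
\]
The two averages above, Theorem~\ref{thm:main}(iii) and Lemma~\ref{lem:average} give
\[
\E Y\le\Big(\frac\pi2+\frac{16\pi m\sqrt d+3\pi}{\eta}\Big)\kappa\Gamma\epsilon^2\le\frac{32\pi K\sqrt d}{\eta}\,\kappa\Gamma\epsilon^2 .
\]
A coordinate of a uniform unit vector satisfies the standard bound $\Pr(\vartheta\le b)\le b\sqrt n$. So with probability at least $1-\eta/2$ we have $\vartheta\ge\eta/(2\sqrt n)$, and then Eq.~\ref{eq:split} is at most $Y$. By Markov's inequality, $Y$ exceeds the bound in the theorem with probability at most $\eta/2$.
\end{proof}

\subsection{Uniform Bound on a Sample}\label{sec:sample}

We adapt the exponential-moment argument of Golowich et al.\ \cite{golowich} to unrestricted biases. It uses the contraction inequality \cite[Eq.~(4.20)]{ledoux}: if $\mathcal T\subset\R^N$ is bounded, $\chi$ is $1$-Lipschitz with $\chi(0)=0$, the $\xi_i$ are independent uniform signs and $\mu>0$, then
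\begin{equation}\label{eq:contraction}
\E\exp\Big(\mu\sup_{t\in\mathcal T}\sum_i\xi_i\chi(t_i)\Big)\le\E\exp\Big(\mu\sup_{t\in\mathcal T}\sum_i\xi_it_i\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Eq.~\ref{eq:secant} gives $\lin\le r\osc$ pointwise, which is the first inequality.

\textbf{Reduction to the potential.} Let $U=\sup|\E_{\hat P}\Psi-\E_P\Psi|$, where the supremum runs over all $q$ and all $L$-layer networks with $\Gamma\le1$. Rescaling $\W^L$ rescales $\Psi$ and $\Gamma$ alike, and translating the input only changes $\vb^1$. Since $\psi_t$ is an average of translates of $\Psi$ minus $\Psi$ itself, every network satisfies $\E_{\hat P}\psi_t\le\E_P\psi_t+2\Gamma U$ for all $t$. Lemmas~\ref{lem:gauss} and~\ref{lem:average} then give
\[
\E_{\hat P}\osc\le\Gamma\big(2\pi s\,\kappa_P(s)+8U/s\big).
\]
It remains to show that $8U\le\Delta_N$ with probability at least $1-\eta$.

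\textbf{Function classes.} Put $\chi_b(u)=\max(u+b,0)-\max(b,0)$ and
\[
\mathcal Z_1=\{\x\mapsto\w^\top\x:\|\w\|_2\le1\},\qquad
\mathcal Z_{l+1}=\operatorname{conv}\{\pm\chi_b\circ z: z\in\mathcal Z_l,\ b\in\R\}.
\]
These classes are convex and symmetric. Their members are $1$-Lipschitz and vanish at $0$. Define incoming weights by $m^1_j=\|\w_j\|_2$ and $m^{l+1}_i=\sum_j|W^{l+1}_{ij}|m^l_j$. Induction and the positive homogeneity of the ReLU give $z^l_j-z^l_j(0)\in m^l_j\mathcal Z_l$. By Eq.~\ref{eq:path}, $\sum_jc^l_jm^l_j=\Gamma$ for every $l<L$. Hence Eq.~\ref{eq:potential} gives
\[
\Psi-\Psi(0)\in\Gamma\,(\mathcal Z_2+\dots+\mathcal Z_L).
\]

\textbf{Rademacher averages.} Fix the sample $\x^{(1)},\dots,\x^{(N)}$ and let $V_l=\sup_{z\in\mathcal Z_l}\sum_i\xi_iz(\x^{(i)})$. For $|u|\le\varrho$, the map $b\mapsto\chi_b(u)$ is $1$-Lipschitz and is constant on each side of $[-\varrho,\varrho]$. Choose $N$ values of $b$ such that each point of this interval is within $\varrho/N$ of one of them. Restricting $b$ to these values lowers $V_{l+1}$ by at most $\varrho$. Bound the maximum over the resulting $2N$ maps $\pm\chi_b$ by a sum, and apply Eq.~\ref{eq:contraction} to each term:
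\[
\E e^{\mu V_{l+1}}\le2N e^{\mu\varrho}\,\E e^{\mu V_l}.
\]
The variable $V_1=\|\sum_i\xi_i\x^{(i)}\|_2$ has mean at most $\varrho\sqrt N$, and it changes by at most $2\varrho$ when one sign is flipped. The bounded differences inequality gives $\E e^{\mu V_1}\le\exp(\mu\varrho\sqrt N+\mu^2N\varrho^2/2)$. Iterating, applying Jensen's inequality and optimizing over $\mu$, we obtain for $l\le L$
\[
\E V_l\le\varrho\big(\sqrt N+L+\sqrt{2NL\log(2N)}\big).
\]
Also $V_l\le\varrho N$. Using the former bound if $L\le N$ and the latter otherwise, we get $\E V_l\le C'\varrho\sqrt{NL\log(2N)}$ with an absolute constant $C'$.

By symmetrization,
\[
\E U\le\frac2N\sum_{l=2}^L\E V_l\le2C'\varrho\sqrt{L^3\log(2N)/N}.
\]
The potentials in $U$ are $1$-Lipschitz, so replacing one sample point changes $U$ by at most $2\varrho/N$. By the bounded differences inequality, $U\le\E U+\varrho\sqrt{2\log(1/\eta)/N}$ with probability at least $1-\eta$. This completes the proof.
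\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Take $\w=\ve_1$ if $p\le2$, and $\w=(1,\dots,1)/\sqrt n$ otherwise. Then $\|\w\|_2=1$ and $\epsilon\|\w\|_{p^*}=r$. Let $f(\x)=\max(z,0)\,\ve_1$ with $z=\w^\top\x$. This is a network of depth $L$ with one neuron per hidden layer, intermediate weights equal to one, zero biases and $\Gamma=1$.

For $z\ge0$, both $R_\epsilon(\x)$ and $\epsilon\|\Jac{\x}\|_{p,q}$ equal $r$. For $z<0$, the Jacobian vanishes and $R_\epsilon(\x)=\max(r+z,0)$. Moreover, $\osc(\x)=1$ whenever $|z|<r$. On $[-r,r]$, the density of $z$ is at least
\[
\frac{e^{-r^2/(2\tau^2)}}{\sqrt{2\pi}\,\tau}\ge\frac12\,e^{-r^2/(2\tau^2)}\kappa_P(r),
\]
by (a). Multiplying by $\int_{-r}^0(r+z)\,dz=r^2/2$ and by $2r$ gives the two claims.

(ii) Put $b=\tau\sqrt{2\log n}+\epsilon/4$, $\W^1=\I$ and $\vb^1=-(b,\dots,b)$, and let the other biases be zero. Let $\W^2$ have the $2^n$ rows $2^{-n/2}\boldsymbol\xi^\top$ with $\boldsymbol\xi\in\{\pm1\}^n$, and let $\W^3=2^{-n/2}(1,\dots,1)$. The columns of $\W^2$ are orthonormal, so all three matrices have spectral norm one. For uniformly random $\boldsymbol\xi$, symmetry and Jensen's inequality give
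\[
f_n(\x)=\E_{\boldsymbol\xi}\max(\boldsymbol\xi^\top\h^1(\x),0)=\tfrac12\,\E_{\boldsymbol\xi}|\boldsymbol\xi^\top\h^1(\x)|\ge\tfrac12\|\h^1(\x)\|_\infty .
\]
By the classical asymptotics of Gaussian maxima, $\max_ix_i-\tau\sqrt{2\log n}\to0$ in probability. Hence $b-\epsilon/2<\max_ix_i<b$ with probability tending to one. On this event every first-layer neuron is inactive, so $f_n(\x)=0$ and $\J_{f_n}(\x)=0$. Raising the largest coordinate by $\epsilon$ gives a point $\x^*\in\Ball$ with $\|\h^1(\x^*)\|_\infty>\epsilon/2$. Therefore $R_\epsilon(\x)\ge f_n(\x^*)\ge\epsilon/4$.
\end{proof}

\end{document}
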